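\documentclass{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\one}{\mathbf 1}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Rates and Limit Laws for Weighted Polymeans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A weighted polymean is a metric projection, in $p$-Wasserstein space, onto the distributions with at most $q$ atoms. Harms, Michor, Pennec, and Sommer bounded the convergence rate of empirical polymeans and proved asymptotic normality of the locations of their atoms. They asked whether the bound is sharp and whether normality extends to the weights. We answer both questions.

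Under their coercivity condition with exponent $\alpha$, the rate on finite-dimensional path-metric spaces is $n^{-1/(2\max\{p,\alpha-1\})}$, and this is optimal. On complete Riemannian manifolds, for $p>1$ and a non-degenerate Hessian, we determine all joint limit laws of locations and weights. These laws are Gaussian for every such distribution if and only if the manifold has no cut points. Otherwise skew-normal limits occur. The usual $\sqrt n$ central limit theorem holds for continuous densities on every complete manifold, and for Euclidean $k$-means without any density assumption.
\end{abstract}

\maketitle

\section{Introduction}

A $q$-mean of a probability distribution $P$ on a metric space $M$ is a distribution with at most $q$ atoms which is closest to $P$ in the Wasserstein metric $\bar d_p$. Harms, Michor, Pennec, and Sommer \cite{HMPS} call these projections polymeans. Their atoms are the centers of $k$-means clustering, and their weights are the masses of the clusters. The centers minimize the mean of a locally Lipschitz loss and can be treated as M-estimators. The weights count observations in random Voronoi cells, and therefore depend on the fine behavior of $P$ along the walls between the cells. This paper develops their asymptotic theory.

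\subsection{Background}
Let $P_n$ be the empirical law of $n$ independent observations, and let $Q_n$ be $q$-means of $P_n$ which converge to a $q$-mean $Q_0$ of $P$. Assume the coercivity condition
\begin{equation}\label{coercive}
\bar d_p(P,Q)-\bar d_p(P,Q_0)\ge c\,\bar d_p(Q,Q_0)^\alpha
\end{equation}
for all $Q$ near $Q_0$ with at most $q$ atoms. For $P$ with $2p$ moments, \cite[Theorem~7.4]{HMPS} gives
\begin{equation}\label{old}
\bar d_p(Q_n,Q_0)=\OP\big(\bar d_p(P_n,P)^{1/\alpha}\big)+\OP\big(n^{-1/(2\alpha p)}\big).
\end{equation}
The first term deteriorates with the dimension. On Riemannian manifolds, \cite[Theorem~7.6]{HMPS} gives asymptotic normality of the centers, provided that the Hessian of the Fr\'echet function is non-degenerate and that the centers, their cut loci, and the walls are $P$-null. Two problems are left open there: whether \eqref{old} is sharp, and whether weighted $q$-means are asymptotically normal under some normalization.

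Limit theory for $k$-means goes back to Hartigan \cite{Hartigan} on the line and Pollard \cite{Pollard} in Euclidean space, both under regularity assumptions on a density. Consistency holds in great generality \cite{Jaffe}. Rates for centers and distortion are studied in \cite{Levrard,LiuPages,Schoetz}. Walls of Euclidean optimal quantizers are null sets \cite{GL}, and a linear bound with a small constant on the mass near the walls is the margin hypothesis of Levrard \cite{Levrard}. Much more is known for $q=1$, where there are no weights. Slow rates were found in \cite{HH,EH}, the contribution of the cut locus to the Hessian is computed in \cite{HLW}, and the cut locus of a Fr\'echet mean is always null \cite{LB,LH}; see \cite{Nakabayashi,Pal} for recent limit theorems. We know of no earlier answer to the two problems above.

\subsection{Overview and results}
Section~\ref{sec:rate} treats path-metric spaces which are finite-dimensional at the atoms of $Q_0$. Theorem~\ref{rate} replaces \eqref{old} by
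\[
\bar d_p(Q_n,Q_0)=\OP\big(n^{-1/(2\max\{p,\alpha-1\})}\big).
\]
The dimension-dependent term disappears, fewer moments are needed, and for $\alpha>1$ the bound is of smaller order than the remaining term of \eqref{old}. The exponent is optimal for all $\alpha\ge p\ge1$ and $q\ge2$; see Example~\ref{sharp}.

Section~\ref{sec:limit} turns to complete Riemannian manifolds and $p>1$. We keep the Hessian condition of \cite{HMPS} and replace the null-set condition by an integrability condition. Optimality itself forces a linear bound on the mass near the walls (Lemma~\ref{margin}). This leads to a description of all joint limit laws of centers and weights, to a necessary and sufficient condition for asymptotic normality, and to the exact order $n^{-1/(2p)}$ of $\bar d_p(Q_n,Q_0)$; see Theorem~\ref{limit}.

Section~\ref{sec:normal} contains the central limit theorems. If $M$ has no cut points, for instance if it is a Hadamard manifold, then weighted polymeans are always asymptotically normal after a deterministic linear normalization (Theorem~\ref{rigid}). No density is assumed. The reason is that, at small scales, the cell masses are obtained from the Fr\'echet function by a Fourier multiplier. The plain normalization $\sqrt n$ suffices for $M=\R^m$ and $p=2$ (Corollary~\ref{euclid}). It also suffices on any complete manifold if $P$ has a continuous density near the walls (Theorem~\ref{density}).

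Section~\ref{sec:counter} shows the limits of these statements. Every manifold with a cut point carries a distribution which satisfies the hypotheses of \cite[Theorem~7.6]{HMPS} and whose weights have a skew-normal limit. Thus the second problem of \cite{HMPS} has a positive answer exactly on manifolds without cut points (Theorem~\ref{main}). Even in the plane, $\sqrt n$ alone does not suffice when $p\ne2$ (Example~\ref{oscillate}).

\subsection{Open problems and future work}
Unlike \eqref{old}, our rate needs finite dimension, and we do not know the optimal rate without it. Our limit laws exclude $p=1$, where Lemma~\ref{margin} no longer makes the remote parts of the walls negligible. Limit laws for the weights on stratified spaces are also left open.

\section{Convergence rates in path-metric spaces}\label{sec:rate}

In this section $(M,d)$ is a separable complete path-metric space, $p\ge1$, and $P$ has a finite moment of order $\max\{p,2p-2\}$. We write $Pf=\int f\,dP$ and $\G_n=\sqrt n(P_n-P)$. Positive constants $c,C$ may change from line to line. For $y,y'\in M^q$ and a probability vector $v\in\R^q$, put $d(y,y')=\max_jd(y_j,y_j')$ and
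\[
Q_{y,v}=\sum_jv_j\delta_{y_j},\qquad f_y(x)=\min_jd(x,y_j)^p,\qquad F(y)=Pf_y=\min_v\bar d_p(P,Q_{y,v})^p.
\]
We fix a population $q$-mean $Q_0=Q_{z,w}$ and measurable empirical $q$-means $Q_n=Q_{y_n,w_n}$. Then $z$ minimizes $F$, and $y_n$ minimizes $y\mapsto P_nf_y$. An optimal coupling of $P_n$ and $Q_n$ sends each observation to nearest atoms. Ties may be resolved in any way.

Suppose that the $z_j$ are distinct and the $w_j$ are positive. Then, for $y$ near $z$ and all $v$,
\begin{equation}\label{compare}
c\big(d(y,z)^p+|v-w|\big)\le\bar d_p(Q_{y,v},Q_0)^p\le C\big(d(y,z)^p+|v-w|\big).
\end{equation}
Indeed, the mass at $z_j$ travels at least the distance $d(y_j,z_j)$, and the least mass which must change its label is $\frac12\sum_j|v_j-w_j|$.

\begin{definition}[Finite dimension]
A metric space is \emph{finite-dimensional at a point} if there are $C,D$ such that, for small $\delta$ and all $\epsilon\in(0,1]$, the $\delta$-ball around the point is covered by $C\epsilon^{-D}$ balls of radius $\epsilon\delta$.
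\end{definition}

This holds at every point of a Riemannian manifold, a finite-dimensional Alexandrov space with a lower curvature bound, or a finite polyhedral complex.

\begin{theorem}[Sharp convergence rate]\label{rate}
Let $M$ be finite-dimensional at the atoms of $Q_0$, assume \eqref{coercive}, and let $Q_n\to Q_0$ in probability. Then
\[
\bar d_p(Q_n,Q_0)=\OP(\delta_n),\qquad\delta_n=n^{-1/(2\max\{p,\alpha-1\})}.
\]
\end{theorem}

\begin{proof}
If $P=Q_0$, then $Q_n=P_n$, and the multinomial central limit theorem applies. Otherwise $F(z)>0$, and $Q_0$ has exactly $q$ atoms, since a further center at a new point of $\supp P$ would lower the cost. Label the atoms of $Q_n$ so that $y_n\to z$ in probability. Increasing $\alpha$ weakens \eqref{coercive}, so we may assume $\alpha\ge p+1$. Then $n^{-1/2}=\delta_n^{\alpha-1}\le\delta_n^p$.

By \eqref{coercive} and \eqref{compare},
\begin{equation}\label{growth}
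\bar d_p(P,Q_{y,v})^p-F(z)\ge c\big(d(y,z)^\alpha+|v-w|^{\alpha/p}\big)
\end{equation}
for $(y,v)$ near $(z,w)$. The left-hand side is convex in $v$, and hence positive at $y=z$ for all $v\ne w$. By continuity and compactness of the simplex, \eqref{growth} holds with a smaller $c$ for $y$ near $z$ and \emph{all} $v$.

We first treat the centers. Minimizing over $v$ gives $F(y)-F(z)\ge c\,d(y,z)^\alpha$. Near $z$, the function $y\mapsto f_y(x)$ has the square-integrable Lipschitz constant $C(1+d(x,z_1))^{p-1}$. Theorems~\ref{maximal}(1) and~\ref{mest}(1) yield
\begin{equation}\label{centers}
d(y_n,z)=\OP(\delta_n),\qquad F(y_n)-F(z)\le(P-P_n)(f_{y_n}-f_z)=\OP(\delta_n^\alpha).
\end{equation}

For the weights, consider the enlarged cells
\[
U_j(y,t)=\{x:d(x,y_j)\le\min_kd(x,y_k)+t\},\qquad 0\le t\le1.
\]
Send $U_j(y,t)$ to $y_j$ and every other point to a nearest center. This costs at most $F(y)+Ct$ and gives $y_j$ the weight $P(U_j(y,t))$. Hence \eqref{growth} implies
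\begin{equation}\label{enlarged}
P(U_j(y,t))\le w_j+C\big(F(y)-F(z)+t\big)^{p/\alpha}.
\end{equation}
Let $S(t)$ be the set of points lying in at least two of the sets $U_j(z,t)$. Summing \eqref{enlarged} over $j$ gives $P(S(t))\le Ct^{p/\alpha}$. Moreover, $U_j(y,t)$ and $U_j(z,0)$ agree outside $S(t+2d(y,z))$.

Fix $K$, and let $Y_n$ be the set of all $y$ with $d(y,z)\le K\delta_n$ and $F(y)-F(z)\le K\delta_n^\alpha$. It contains a $\delta_n^\alpha$-net $Y_n'$ whose size is polynomial in $n$. For $y\in Y_n'$, the sets $U_j(y,2\delta_n^\alpha)$ and $U_j(z,0)$ differ by $P$-mass $O(\delta_n^{p/\alpha})$. By Theorem~\ref{maximal}(2),
\[
\max_{y\in Y_n'}\big|\G_n\one_{U_j(y,2\delta_n^\alpha)}-\G_n\one_{U_j(z,0)}\big|=\oP(1).
\]
If $y_n\in Y_n$, choose $y\in Y_n'$ within distance $\delta_n^\alpha$ of it. Every point which has $y_{n,j}$ as a nearest center lies in $U_j(y,2\delta_n^\alpha)$. On this event, \eqref{enlarged} gives
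\[
w_{n,j}\le P_n(U_j(y,2\delta_n^\alpha))\le w_j+O(\delta_n^p)+\OP(n^{-1/2}).
\]
By \eqref{centers}, the event has probability close to one for large $K$ and $n$. Both weight vectors sum to one, so $|w_n-w|=\OP(\delta_n^p)$. Now apply \eqref{compare}.
\end{proof}

For $q\ge2$ and $P\neq Q_0$, condition \eqref{coercive} forces $\alpha\ge p$, because the left-hand side of \eqref{growth} is $O(|v-w|)$ at $y=z$. The next example covers this whole range. Its second half adapts the slow means on the circle found in \cite{HH}.

\begin{example}[Optimality of the exponent]\label{sharp}
For all $q\ge2$ and $\alpha\ge p\ge1$, there is a distribution on a finite metric graph which satisfies the hypotheses of Theorem~\ref{rate} and for which $\bar d_p(Q_n,Q_0)$ is not $\oP(\delta_n)$.
\end{example}

\begin{proof}
Join points $z_1,\dots,z_q$ to a common vertex by long edges. At each $z_j$ attach a graph of diameter at most two carrying mass $1/q$. We choose the pieces so that the Fr\'echet function $\phi_j$ of the $j$-th piece has its only minimum at $z_j$, and $\phi_j-\phi_j(z_j)\ge c\,d(\cdot,z_j)^\alpha$ nearby. If the edges are long enough, every minimizer of $F$ serves each piece by its own center. The same holds for $P_n$ with probability tending to one. Hence $Q_0$ is unique and $Q_n\to Q_0$. Sending mass to the center of another piece has an extra cost bounded away from zero. So, for $y$ near $z$, the left-hand side of \eqref{growth} is at least $F(y)-F(z)+c|v-w|$. As $\alpha\ge p$, this gives \eqref{coercive}.

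If $\alpha\le p+1$, let each piece be a tripod with unit legs, center $z_j$, and equal masses at the tips. Then $\phi_j$ grows at least linearly. The weights are multinomial frequencies, and \eqref{compare} shows that $\bar d_p(Q_n,Q_0)$ has order $n^{-1/(2p)}$.

If $\alpha>p+1$, replace the first tripod by the circle $\R/2\mathbb Z$, attached at $0$. We construct a symmetric measure on it whose Fr\'echet function $\phi$ has its only minimum at $0$, with $\phi(s)-\phi(0)=c|s|^\alpha$ for small $s$, and then normalize its mass. For $p=1$, take the density $|x|^{\alpha-2}$ on $[-\frac14,\frac14]$. For $p>1$, take unit atoms at $\pm\frac14$, with Fr\'echet function $\phi_0$, and a density $k(x)$ at the points $1+x$, $|x|\le\epsilon$. For $|s|<\frac14$,
\[
\phi''(s)=\phi_0''(s)-2pk(s)+p(p-1)\int_{-\epsilon}^\epsilon(1-|s-x|)^{p-2}k(x)\,dx.
\]
For small $\epsilon$, a Neumann series solves $\phi''(s)=|s|^{\alpha-2}$ on $[-\epsilon,\epsilon]$ with an even $k$ uniformly close to $\phi_0''(0)/(2p)>0$. Then $\phi$ is even and strictly convex on $(-\frac14,\frac14)$. It is uniformly $O(\epsilon)$-close to $\phi_0$, whose only global minimizer is $0$. So $\phi$ is as required.

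Let $y^{(n)}$ be $z$ with the first center moved to $s=\delta_n$. Then $\delta_n^{-\alpha}P_n(f_{y^{(n)}}-f_z)$ converges in law to a non-degenerate normal variable. Thus $\min_yP_n(f_y-f_z)\le-\delta_n^\alpha$ with probability bounded away from zero. By Theorem~\ref{maximal}(1), such a value is reached within distance $\eta\delta_n$ of $z$ with probability at most $C\eta$. For small $\eta$, the probability of $d(y_n,z)>\eta\delta_n$ therefore stays away from zero.
\end{proof}

\section{Limit laws on Riemannian manifolds}\label{sec:limit}

From now on, $M$ is a complete connected smooth Riemannian manifold of dimension $m\ge1$, $p>1$, and $q\ge2$. Given distinct centers $z_1,\dots,z_q$, let $E=\bigoplus_jT_{z_j}M$. For $h\in E$, put
\[
r_j(h,x)=d(x,\exp_{z_j}h_j),\qquad r(h,x)=\min_jr_j(h,x),
\]
and write $f_h=r(h,\cdot)^p$ and $F(h)=Pf_h$. The \emph{gap} $g(h,x)$ is the difference between the two smallest of the numbers $r_j(h,x)$. The cell $V_j(h)$ consists of those $x$ for which $j$ is the least index with $r_j(h,x)=r(h,x)$. Its mass is $W_j(h)=P(V_j(h))$. We omit the argument $h=0$ in $r_j,r,g,V_j$. The \emph{wall} is $\Sigma=\{g=0\}$. If the minimizing geodesic from $z_j$ to $x\ne z_j$ is unique, $u_j(x)$ denotes its initial unit vector.

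We have $|r_j(h,x)-r_j(x)|\le|h|$, so the cells for $0$ and $h$ agree outside $\{g\le2|h|\}$. Likewise, for small $h,h'$, the nearest center is unique and has the same label for $h$ and $h'$ outside $\{g(h,\cdot)\le4|h-h'|\}$.

\begin{definition}[Non-degenerate distributions]\label{nondeg}
We call $P$ \emph{non-degenerate}, with distinct centers $z_1,\dots,z_q$, if
\begin{enumerate}
\item[(N1)] $Pr^{\max\{p,2p-2\}}<\infty$, and in the case $p<2$ also $Pr^{p-2}<\infty$;
\item[(N2)] up to permutations, $z$ is the only minimizer of $y\mapsto Pf_y$;
\item[(N3)] $F(h)=F(0)+\frac12\ip{Hh}{h}+o(|h|^2)$ with $H$ symmetric positive definite.
\end{enumerate}
\end{definition}

The second part of (N1) holds if $P$ has a bounded density near the centers. In this and the next section, $P$ is non-degenerate. By Theorem~\ref{consistent}, with probability tending to one we can label the empirical centers as $y_{n,j}=\exp_{z_j}h_{n,j}$, where $h_n\to0$ in probability. The object of study is
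\[
X_n=\sqrt n\,(h_n,\,w_n-w).
\]

Mass near the wall makes $F$ concave, and only a bounded amount of concavity is possible at a minimum. The following lemma makes this quantitative. Qualitative arguments of this kind appear in \cite{GL,LB,LH}.

\begin{lemma}[Mass near the wall]\label{margin}
There is $C$ such that, for all $t,K,\delta>0$,
\begin{gather}
\int_{\{g\le t\}}(1+r)^{p-1}\,dP\le Ct,\label{m1}\\
\limsup_{s\to0}\ \sup_{|h|\le K}\ s^{-1}P\big(g(sh,\cdot)\le\delta s\big)\le C\delta.\label{m2}
\end{gather}
The first estimate uses only {\rm(N1)} and the minimality of $z$.
\end{lemma}

\begin{proof}
Choose $\rho>0$ such that $4\rho$ is smaller than the distances between the centers and the injectivity radius near them. Split $F=F_1+F_2$ into the integrals over $\{r<\rho\}$ and $\{r\ge\rho\}$.

If $r_j(x)<\rho$ and $h$ is small, then $f_h(x)=r_j(h,x)^p$ and $g(h,x)>\rho$. For $p\ge2$, this function of $h$ is $C^2$, uniformly in $x$. For $p<2$, its first-order Taylor remainder at $0$ is at most $Cr(x)^{p-2}|h|^2$. This follows from the Hessian bound if $|h|\le r(x)/2$, and otherwise each term of the remainder is $O(|h|^p)$. By dominated convergence, $F_1$ has a second-order Taylor expansion at $0$.

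Now let $r(x)\ge\rho$, and let $h,t$ be small. Let $x'$ be the point at distance $\rho/2$ from $\exp_{z_j}h_j$ on a minimizing geodesic to $x$. The function $d(x,x')+d(x',\cdot)$ touches $d(x,\cdot)$ from above at $\exp_{z_j}h_j$ and has uniformly bounded second derivatives nearby. Hence there are $a_j\in T_{z_j}M$ with $|a_j|\ge\frac12$ such that, for all unit vectors $v\in E$,
\begin{equation}\label{barrier}
r_j(h+tv,x)\le r_j(h,x)-t\ip{a_j}{v_j}+Ct^2.
\end{equation}
If $i,j$ label the nearest and second nearest center at $h$, then
\[
r(h+tv,x)-r(h,x)\le-t\ip{a_i}{v_i}-\big(t\ip{a_j}{v_j}-t\ip{a_i}{v_i}-g(h,x)\big)_++Ct^2.
\]
Let $\E_v$ be the average over the unit sphere of $E$. For a suitable $c$, the average of the right-hand side is at most $Ct^2-ct\one_{\{g(h,x)\le ct\}}$. Also, since $r(x)\ge\rho$,
\[
f_{h+tv}(x)-f_h(x)\le p\,r(h,x)^{p-1}\big(r(h+tv,x)-r(h,x)\big)+Cr(x)^{p-1}t^2.
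\]
Averaging and integrating over $\{r\ge\rho\}$, we obtain
\[
t\int_{\{g(h,\cdot)\le ct\}}(1+r)^{p-1}\,dP\le Ct^2+C\big(F_2(h)-\E_vF_2(h+tv)\big)_+.
\]
For $h=0$, minimality of $F(0)$ and the expansion of $F_1$ bound the last term by $Ct^2$. This proves \eqref{m1} for small $t$, and hence for all $t$. By (N3), $F_2=F-F_1$ has a second-order expansion, so in general the last term is at most $Ct^2+o((|h|+t)^2)$. Replacing $(h,t)$ by $(sh,\delta s/c)$ proves \eqref{m2}.
\end{proof}

In particular, $P(\Sigma)=0$, and $Q_0$ is unique with $w=W(0)$. All $w_j$ are positive by (N2). The next lemma combines the standard theorem on M-estimators with the first-order argument of \cite{LB,LH}.

\begin{lemma}[Centers and cell counts]\label{score}
For $P$-almost every $x$, the map $h\mapsto f_h(x)$ has a gradient $\dot f(x)$ at $0$. Moreover, $\big(\sqrt nh_n,(\G_n\one_{V_j})_j\big)$ converges in law to $(Z,N)$, where
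\[
Z\sim\mathcal N\big(0,H^{-1}P(\dot f\otimes\dot f)H^{-1}\big),\qquad N\sim\mathcal N\big(0,\operatorname{diag}(w)-w\otimes w\big)
\]
are independent.
\end{lemma}

\begin{proof}
If $r(x)=0$, the gradient is zero. Otherwise, by the first variation formula, the one-sided derivative in direction $v$ is $D_x(v)=-p\,r(x)^{p-1}\max_u\ip uv$. Here $u\in E$ runs over the initial unit vectors of minimizing geodesics from nearest centers to $x$. We have $D_x(v)+D_x(-v)\le0$, while the integral of this sum is non-negative by minimality. So the sum vanishes almost everywhere for each $v$ in a basis, which forces $u$ to be unique. A locally Lipschitz function with a linear directional derivative is differentiable.

Theorem~\ref{mest}(2) gives $\sqrt nh_n=-H^{-1}\G_n\dot f+\oP(1)$. On $V_j$, only the $j$-th component of $\dot f$ can be non-zero. Since $P\dot f=0$, it follows that $P(\dot f\one_{V_j})=0$ for every $j$. The multivariate central limit theorem completes the proof.
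\end{proof}

\begin{definition}[Tangent maps]
Put $W^t(h)=(W(th)-w)/t$. A \emph{tangent map} is a locally uniform limit $\omega\colon E\to\R^q$ of $W^t$ along a sequence $t\downarrow0$.
\end{definition}

Lemma~\ref{margin} gives $|W^t(h)|\le C|h|$ and
\begin{equation}\label{equi}
\limsup_{t\to0}\ \sup\big\{|W^t(h)-W^t(h')|:|h|,|h'|\le K,\ |h-h'|\le\delta\big\}\le C\delta.
\end{equation}
By the diagonal argument of Arzel\`a and Ascoli, every sequence $t\downarrow0$ has a subsequence which produces a tangent map. Tangent maps are Lipschitz and vanish at $0$. For $a\in\R^q$ with $\sum_ia_i=0$, define the norm
\[
T(a)=\min\Big\{\sum_{i\ne j}\pi_{ij}\,d(z_i,z_j)^p:\ \pi_{ij}\ge0,\ \sum_{j\ne i}(\pi_{ij}-\pi_{ji})=a_i\Big\}.
\]
It governs Wasserstein limits on a fixed finite space \cite{SM}. By a \emph{limit law} we mean a weak limit along a subsequence.

\begin{theorem}[Limit laws of weighted polymeans]\label{limit}
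Let $P$ be non-degenerate.
\begin{enumerate}
\item The sequence $X_n$ is tight. Its limit laws are exactly the laws of $(Z,N+\omega(Z))$, where $\omega$ is a tangent map.
\item Along the corresponding subsequence, $\sqrt n\,\bar d_p(Q_n,Q_0)^p$ converges in law to $T(N+\omega(Z))$, which is almost surely positive. Thus $\bar d_p(Q_n,Q_0)$ has exact order $n^{-1/(2p)}$ in probability.
\item The sequence $X_n$ converges to a Gaussian law if and only if the restriction of $W$ to the linear support $E_0$ of $Z$ is differentiable at $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $t=n^{-1/2}$, and fix a finite $\delta$-net in the ball of radius $K$ in $E$. If $|\sqrt nh_n|\le K$, pick a net point $h$ within distance $\delta$ of $\sqrt nh_n$. Then
\[
|w_{n,j}-P_n(V_j(th))|\le P_n\big(g(th,\cdot)\le4\delta t\big).
\]
For each net point, the sets $\{g(th,\cdot)\le4\delta t\}$, $V_j(th)\setminus V_j$, and $V_j\setminus V_j(th)$ have $P$-mass $O(t)$. So $\G_n$ of their indicators is $\oP(1)$. By \eqref{m2} and \eqref{equi}, the two sides of
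\begin{equation}\label{expansion}
\sqrt n(w_n-w)=(\G_n\one_{V_j})_j+W^{1/\sqrt n}(\sqrt nh_n)+\oP(1)
\end{equation}
differ by at most $C\delta+\oP(1)$ on this event. Letting $\delta\to0$ and $K\to\infty$ proves \eqref{expansion}. Since $W^{\lambda t}(h)=W^t(\lambda h)/\lambda$, every tangent map arises along a subsequence of $t=n^{-1/2}$. Now (1) follows from Lemma~\ref{score}.

The off-diagonal part of any coupling of $w_n$ and $w$ is admissible for $T(w_n-w)$. Conversely, an optimal $\pi$ has size $O(|w_n-w|)$. As all $w_j>0$, it extends to a coupling when $w_n$ is close to $w$. The diagonal costs are $\OP(n^{-p/2})=\oP(n^{-1/2})$, and the others converge to $d(z_i,z_j)^p$. Hence $\sqrt n\,\bar d_p(Q_n,Q_0)^p=T(\sqrt n(w_n-w))+\oP(1)$. Since $N$ is atomless and independent of $Z$, we get (2).

Finally, $\omega(Z)=\E[N+\omega(Z)\mid Z]$. So the limit law determines the continuous map $\omega|_{E_0}$, and it is Gaussian exactly if this map is linear. All tangent maps restrict to the same linear map on $E_0$ exactly if $W|_{E_0}$ is differentiable at $0$.
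\end{proof}

\section{Asymptotic normality of weighted polymeans}\label{sec:normal}

By Theorem~\ref{limit}, normality is a question about the linearity of tangent maps. We first assume that $M$ has \emph{no cut points}, that is, every geodesic is minimizing on all of $\R$. Then $r_j$ and $u_j$ are smooth away from $z_j$. Define $\Xi(x,\theta)=(\theta_ju_j(x))_j\in E$ and
\[
\Gamma=\Big\{(x,\theta)\in\Sigma\times(\R^q\setminus\{0\}):\ \sum_j\theta_j=0,\ \ \theta_j=0\text{ whenever }r_j(x)>r(x)\Big\}.
\]
The vectors $\Xi(x,\theta)$ will be the frequencies which a wall point $x$ contributes to $F$. The next lemma says that different wall points, including those at infinity, contribute different frequencies.

\begin{lemma}[Separation of wall points]\label{separate}
Let $M$ have no cut points, and let $(x,\theta)\in\Gamma$. Suppose that $\Xi(x_k,\theta_k)\to\Xi(x,\theta)$, that $\sum_j\theta_{k,j}=0$, and that $r_j(x_k)-r(x_k)\to0$ whenever $\theta_j\ne0$. Then $(x_k,\theta_k)\to(x,\theta)$.
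\end{lemma}

\begin{proof}
We may pass to subsequences. Let $S=\{j:\theta_j\ne0\}$. Then $\theta_{k,j}\to0$ for $j\notin S$, and there are signs $\epsilon_j$ with $\theta_{k,j}\to\epsilon_j\theta_j$ and $u_j(x_k)\to\epsilon_ju_j(x)$ for $j\in S$. Two distinct indices $a,b\in S$ have the same sign $\epsilon$. For $\#S\ge3$ this is clear, and for $\#S=2$ it follows from $\sum_S\theta_j=\sum_S\epsilon_j\theta_j=0$.

For $j=a,b$, the geodesics $\gamma_{k,j}(\tau)=\exp_{z_j}(\epsilon\tau u_j(x_k))$ converge to $\gamma_j(\tau)=\exp_{z_j}(\tau u_j(x))$. Both limits pass through $x$ at time $\tau_0=r(x)$. As there are no cut points,
\[
d(x_k,\gamma_{k,j}(\tau))=|\tau-\epsilon r_j(x_k)|\qquad(\tau\in\R).
\]
If $\epsilon r(x_k)\to\tau_0$, then $x_k\to x$, and $\theta_k\to\theta$ follows. Otherwise we may assume $|\epsilon r(x_k)-\tau_0|\ge2\eta>0$. The triangle inequality with vertex $x_k$ then gives
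\[
d\big(\gamma_{k,a}(\tau_0-\eta),\gamma_{k,b}(\tau_0+\eta)\big)\ge2\eta-o(1).
\]
So the path from $\gamma_a(\tau_0-\eta)$ through $x$ to $\gamma_b(\tau_0+\eta)$ is minimizing and has no corner. Thus $\gamma_a=\gamma_b$, which contradicts $z_a\ne z_b$.
\end{proof}

\begin{theorem}[Asymptotic normality without cut points]\label{rigid}
Let $M$ have no cut points, and let $P$ be non-degenerate. Then every tangent map is linear. Consequently, there is a bounded deterministic sequence of linear maps $B_n\colon E\to\R^q$ such that
\[
\sqrt n\,(h_n,\ w_n-w-B_nh_n)\longrightarrow(Z,N)\quad\text{in law}.
\]
\end{theorem}

We shall use the projection-slice principle: if the Fourier transform of a Schwartz function vanishes on a subspace $L$, then the function integrates to zero over each translate of $L^\perp$. It therefore annihilates all $L^\perp$-invariant functions of polynomial growth.

\begin{proof}
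Fix an index $i$ and a cut-off $\chi\in C_c^\infty(M,[0,1])$, and put $\kappa=p\,r^{p-1}$.

\emph{Step 1: blow-ups.} The distance $d(x,\cdot)$ is touched from below at $z_j$ by $d(x,x'')-d(x'',\cdot)$, where $x''=\exp_{z_j}(-\rho u_j(x))$. Together with \eqref{barrier}, this gives
\begin{equation}\label{linear}
r_j(h,x)=r_j(x)-\ip{u_j(x)}{h_j}+O(|h|^2)\quad\text{uniformly on }\{r\ge\rho\}.
\end{equation}
Call a sequence $(t_k,x_k)$ with $t_k\downarrow0$ and $g(x_k)=O(t_k)$ a \emph{blow-up} if the limits
\[
s_j=\lim_k\frac{r_j(x_k)-r(x_k)}{t_k}\in[0,\infty],\qquad e_j=\lim_ku_j(x_k),\qquad x_\infty=\lim_kx_k
\]
exist, the last one in the one-point compactification of $M$. These limits always exist along a subsequence. To a blow-up we associate
\[
J=\{j:s_j<\infty\},\qquad L=\Big\{(\theta_je_j)_j:\ \sum_j\theta_j=0,\ \theta_j=0\text{ for }j\notin J\Big\}.
\]
By \eqref{linear}, for almost every $h$,
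\begin{equation}\label{blow}
\frac{f_{t_kh}(x_k)-f_0(x_k)}{t_k\kappa(x_k)}\to\Lambda(h):=\min_{j\in J}\big(s_j-\ip{e_j}{h_j}\big),\qquad\one_{V_i(t_kh)}(x_k)\to I(h),
\end{equation}
where $I(h)$ indicates that $i$ belongs to $J$ and attains the minimum. The quotients are bounded by $C(1+|h|)^p$. The function $I$ is $L^\perp$-invariant, and $\nabla_{h_i}\Lambda=-Ie_i$ almost everywhere.

\emph{Step 2: a multiplier.} We construct a smooth map $\mu\colon E\setminus\{0\}\to T_{z_i}M$ which vanishes on each subspace $T_{z_j}M\subset E$ and satisfies, for every blow-up,
\begin{equation}\label{multiplier}
\mu(\xi)=(\chi/\kappa)(x_\infty)\,e_i\qquad\text{for all }\xi\in L\setminus\{0\}.
\end{equation}
The right-hand side is read as zero if $x_\infty=\infty$. By a partition of unity, it suffices to do this on a neighborhood $U$ of each $\xi^*\ne0$.

If $\xi^*\notin\Xi(\Gamma)$, take $\mu=0$ and choose $U$ disjoint from the closed cone
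\[
\{0\}\cup\{\Xi(x,\theta):(x,\theta)\in\Gamma,\ x\in\supp\chi\}.
\]
This cone contains $L$ whenever $x_\infty\in\supp\chi$, so \eqref{multiplier} holds on $U$.

Now let $\xi^*=\Xi(x^*,\theta^*)$ with $(x^*,\theta^*)\in\Gamma$, and pick $a,b$ with $\theta_a^*>0>\theta_b^*$. By shrinking $U$ we can ensure that, for every blow-up, $\xi=(\theta_je_j)_j\in L\cap U$ forces $(x_\infty,\theta)$ into a prescribed neighborhood of $(x^*,\theta^*)$. Otherwise there would be offending blow-ups with $\xi\to\xi^*$, and choosing a sufficiently late term from each would contradict Lemma~\ref{separate}. In particular, $\xi\in L\cap U$ implies
\[
u_a(x_\infty)=\xi_a/|\xi_a|,\qquad(r_b-r_a)(x_\infty)=0.
\]
The map $(u_a,r_b-r_a)$ is a local diffeomorphism at $x^*$. Indeed, in polar coordinates around $z_a$, the radial derivative of $r_b-r_a$ at $x^*$ is $\ip{\nabla r_b}{\nabla r_a}-1$, and this is negative because $r_a(x^*)=r_b(x^*)$ and $z_a\ne z_b$. Hence $x_\infty=Y(\xi)$ for a smooth map $Y\colon U\to M$ which does not depend on the blow-up. Set $\mu=(\chi u_i/\kappa)\circ Y$. Taking $U\subset\{\xi_a\ne0,\ \xi_b\ne0\}$ keeps $U$ away from the subspaces $T_{z_j}M$.

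\emph{Step 3: comparison.} Let $\varphi$ be a Schwartz function with $\hat\varphi\in C_c^\infty(E\setminus\{0\})$. Define $\Phi$ by $\hat\Phi=\mu\hat\varphi$, and let $\psi$ be the divergence of $\Phi$ in the variable $h_i$. The Schwartz function $\psi$ annihilates polynomials. It also annihilates functions of polynomial growth which depend on a single $h_j$. Put
\[
A_t(x)=\frac1t\int_E\psi(h)f_{th}(x)\,dh,\qquad A'_t(x)=\chi(x)\int_E\varphi(h)\one_{V_i(th)}(x)\,dh.
\]
Along a blow-up, \eqref{blow} and integration by parts give
\[
\frac{A_{t_k}(x_k)-A'_{t_k}(x_k)}{\kappa(x_k)}\to\int_E\Big(\ip{\Phi(h)}{e_i}-(\chi/\kappa)(x_\infty)\varphi(h)\Big)I(h)\,dh.
\]
By \eqref{multiplier}, the Fourier transform of the bracket vanishes on $L$, so the limit is zero. It follows that $\sup_{\{g\le Kt\}}|A_t-A_t'|/\kappa\to0$ for each $K$. By \eqref{m1},
\[
\int_{\{g\le Kt\}}|A_t-A_t'|\,dP=o(t).
\]

If $x\in V_j$ and $|h|<g(x)/(2t)$, then $f_{th}(x)=r_j(th,x)^p$ and $\one_{V_i(th)}(x)=\one_{V_i}(x)$. The right-hand sides, as functions of $h\in E$, are annihilated by $\psi$ and $\varphi$, respectively. For all $h$ and $t\le1$,
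\[
|f_{th}(x)-r_j(th,x)^p|\le Ct(1+r(x))^{p-1}(1+|h|)^p.
\]
Rapid decay of $\psi$ and $\varphi$ therefore gives $|A_t|+|A_t'|\le C(1+r)^{p-1}(t/g)^2$. Applying \eqref{m1} on dyadic ranges of $g$, the integral of this bound over $\{g>Kt\}$ is at most $Ct/K$. Since $K$ is arbitrary, $PA_t-PA_t'=o(t)$.

\emph{Step 4: conclusion.} We have $|F(h)-F(0)|\le C(|h|^2+|h|^{p+2})$ on $E$. By (N3) and dominated convergence,
\[
\frac{PA_t}t=\int_E\psi(h)\frac{F(th)-F(0)}{t^2}\,dh\to\frac12\int_E\psi(h)\ip{Hh}h\,dh=0.
\]
Hence
\[
\int_E\varphi(h)\,\frac1tP\big(\chi(\one_{V_i(th)}-\one_{V_i})\big)\,dh=\frac{PA_t'}t\to0.
\]
If $\chi=1$ on $\{r\le R\}$, then by \eqref{m1} the factor next to $\varphi(h)$ differs from $W_i^t(h)$ by at most $CR^{1-p}|h|$, with $C$ independent of $\chi$. Letting $R\to\infty$, we find $\int\varphi\,\omega_i\,dh=0$ for every tangent map $\omega$ and every $\varphi$ as above. So the Fourier transform of $\omega_i$ is supported at the origin, and $\omega_i$ is a polynomial. Being Lipschitz and zero at $0$, it is linear.

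Let $B_n$ be the linear map which agrees with $W^{1/\sqrt n}$ on a fixed basis. Passing to subsequences shows that $W^{1/\sqrt n}-B_n\to0$ locally uniformly. The last assertion now follows from \eqref{expansion}.
\end{proof}

For classical $k$-means, the tangent map can be read off from the blocks $H_{ij}$ of the Hessian.

\begin{corollary}[Euclidean $k$-means]\label{euclid}
Let $M=\R^m$ and $p=2$. Let $P$ have a finite second moment and satisfy {\rm(N2)} and {\rm(N3)}. Then $X_n$ converges in law to $(Z,N+BZ)$, where
\[
(Bh)_i=\sum_{j\ne i}\frac{\ip{z_i-z_j}{H_{ij}h_j+H_{ji}h_i}}{|z_i-z_j|^2}.
\]
\end{corollary}

\begin{proof}
Put $G_i(h)=2\int_{V_i(h)}(z_i+h_i-x)\,P(dx)$. Freezing the cells gives $F(h+v)\le F(h)+\ip{G(h)}v+|v|^2$. For $|v|=\delta|h|$, condition (N3) yields $\ip{Hh-G(h)}v\le\delta^2|h|^2+o(|h|^2)$. As $\delta$ is arbitrary, $G(h)=Hh+o(|h|)$. Also $G(0)=P\dot f=0$.

Let only $h_j$ be non-zero, and let $i\ne j$. Points in the symmetric difference of $V_i(h)$ and $V_i$ switch between the labels $i$ and $j$, so they satisfy $g\le|r_i-r_j|\le|h|$. Integrate the identity
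\[
2\ip{z_i-z_j}{z_i-x}=|z_i-z_j|^2+r_i(x)^2-r_j(x)^2
\]
against $(\one_{V_i(h)}-\one_{V_i})\,dP$. By \eqref{m1},
\[
\ip{z_i-z_j}{G_i(h)}=|z_i-z_j|^2\big(W_i(h)-w_i\big)+O(|h|^2).
\]
Thus every tangent map satisfies $\omega_i(h)=(Bh)_i$ for these $h$ and all $i\ne j$. The same holds for $i=j$, because both vectors sum to zero. By Theorem~\ref{rigid}, $\omega$ is linear, so $\omega=B$.
\end{proof}

We now allow cut points. No condition is imposed on how the cut loci meet the wall, or on how the density decays along it.

\begin{theorem}[Asymptotic normality for continuous densities]\label{density}
Let $M$ be any complete connected Riemannian manifold. Let $P$ be non-degenerate, with a continuous density $\varrho$ on a neighborhood of $\Sigma$. Then $X_n$ converges in law to $(Z,N+BZ)$, where
\[
(Bh)_i=\sum_{j\ne i}\int_{\Sigma_{ij}}\frac{\ip{u_i}{h_i}-\ip{u_j}{h_j}}{|\nabla r_i-\nabla r_j|}\,\varrho\,d\mathcal H^{m-1}.
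\]
Here $\Sigma_{ij}$ is the set of points whose nearest centers are exactly $z_i$ and $z_j$ and which lie in the cut locus of neither.
\end{theorem}

\begin{proof}
The set $\Sigma'=\Sigma\setminus\bigcup\Sigma_{ij}$ is closed. Each of its points has at least three shortest paths to $\{z_1,\dots,z_q\}$, or is conjugate to a center along a minimizing geodesic. By Theorem~\ref{cut}, $\mathcal H^{m-1}(\Sigma')=0$.

Fix $h$, and let $\chi\in C_c(M\setminus\Sigma',[0,1])$. Near $\Sigma_{ij}$, the function $r_i-r_j$ is a smooth submersion, and $V_i(th)$ is given by
\[
r_i-r_j\le t\big(\ip{u_i}{h_i}-\ip{u_j}{h_j}\big)+O(t^2).
\]
By the coarea formula, $t^{-1}P(\chi(\one_{V_i(th)}-\one_{V_i}))$ converges to the stated expression with $\chi\varrho$ in place of $\varrho$. The same computation for $t^{-1}P(\chi\one_{\{g\le t\}})$, together with \eqref{m1}, shows that the integrals defining $B$ converge absolutely.

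Let $\Sigma'_\eta$ be the closed $\eta$-neighborhood of $\Sigma'$, and take $\chi=1$ on $\{r\le R\}\setminus\Sigma'_\eta$. By \eqref{m1}, the set $\{r>R\}$ contributes at most $CR^{1-p}|h|$ to $W^t(h)$. The density is bounded on $\{g\le t,\ r\le R\}$ for small $t$. So $W^t(h)\to Bh$, and with it the theorem, will follow from
\begin{equation}\label{bad}
\lim_{\eta\to0}\limsup_{t\to0}\ t^{-1}\operatorname{vol}\big(\{g\le t,\ r\le R\}\cap\Sigma'_\eta\big)=0.
\end{equation}

Fix $i\ne j$. For a unit vector $u\in T_{z_i}M$, let $\gamma_u(\tau)=\exp_{z_i}(\tau u)$, and let $\tau_u$ be the largest $\tau\le R$ with $r(\gamma_u(\tau))=\tau$. The function $r_j(\gamma_u(\tau))-\tau$ is non-negative and non-increasing on $[0,\tau_u]$. Where it is small, the angles between minimizing geodesics to $z_i$ and to $z_j$ are bounded away from zero, by compactness and because $z_i\ne z_j$. By the first variation formula, its right derivative there is at most $-c$. So, for small $t$, it can be at most $t$ only on $[\tau_u-t/c,\tau_u]$.

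These segments, over all $i,j,u$, cover $\{g\le t,\ r\le R\}$. Let $\mathcal J(\tau,u)$ be the Jacobian of polar coordinates. By Fatou's lemma, the upper limit in \eqref{bad} is at most a finite sum of terms
\[
\frac1c\int\one_{\Sigma'_\eta}(\gamma_u(\tau_u))\,\mathcal J(\tau_u,u)\,du.
\]
As $\eta\to0$, the set $\Sigma_\eta'$ decreases to $\Sigma'$. Where $\mathcal J\ne0$, polar coordinates are locally invertible. Hence the directions $u$ which contribute in the limit lie in countably many Lipschitz images of subsets of $\Sigma'$. They form a null set in the unit sphere, which proves \eqref{bad}.
\end{proof}

\section{Cut points and non-Gaussian limits}\label{sec:counter}

The examples in this section have $q=2$. For a finite measure $\nu$, write $F_\nu(y)=\int f_y\,d\nu$. The following lemma lets us prescribe the mass near the wall.

\begin{lemma}[Completion to a non-degenerate distribution]\label{complete}
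Let $z_1\ne z_2$, and let $\nu$ be a finite measure with compact support in $M\setminus\{z_1,z_2\}$. Suppose that $F_\nu$ has a second-order expansion at $z$ without linear term. Then there is an absolutely continuous measure $\beta$, supported in small annuli around $z_1,z_2$, such that the normalization $P$ of $\beta+\epsilon\nu$ is non-degenerate with centers $z_1,z_2$ for small $\epsilon>0$. Moreover, $Z$ has invertible covariance.
\end{lemma}

\begin{proof}
Let $\beta=\beta_1+\beta_2$, where $\beta_j$ is the image under $\exp_{z_j}$ of the uniform law on $\{\eta\le|v|\le2\eta\}$. Any pair $y$ with $F_\beta(y)\le F_\beta(z)+\eta^p$ has one point within distance $C\eta$ of each $z_j$. For small $\eta$, on this region $F_\beta$ is the sum of the Fr\'echet functions of $\beta_1$ and $\beta_2$. These are geodesically convex there. They are critical at $z_j$ by symmetry, with positive definite Hessian. Hence $F_\beta(y)-F_\beta(z)\ge c\min\{1,D^2\}$ for all $y$, where $D$ is the distance between the unordered pairs $y$ and $z$. On the other hand, $F_\nu(y)-F_\nu(z)\ge-C\min\{1,D^2\}$, by the expansion and $F_\nu\ge0$. This gives (N2) and (N3) for small $\epsilon$, and (N1) is clear. The contribution of $\beta$ makes $P(\dot f\otimes\dot f)$ invertible.
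\end{proof}

With cut points, two wall points can lie in opposite directions from both centers, so that Lemma~\ref{separate} fails. Irregularities at these points may then cancel in $F$ and add up in $W$.

\begin{example}[Skew-normal weights]\label{skew}
Suppose that some point of $M$ has non-empty cut locus. Then there is a compactly supported non-degenerate $P$, giving no mass to the centers, their cut loci, or the wall, such that
\[
\sqrt n(w_{n,2}-w_2)\longrightarrow\sigma_1\zeta_1+\sigma_2|\zeta_2|\quad\text{in law},
\]
where $\sigma_1,\sigma_2>0$ and $\zeta_1,\zeta_2$ are independent standard normal variables. No centering and scaling of $w_{n,2}$ has a non-degenerate normal limit.
\end{example}

\begin{proof}
By Theorem~\ref{cut}, there are distinct unit-speed minimizing geodesics $\gamma_1,\gamma_2\colon[-a,a]\to M$ with common end points $x^\pm=\gamma_j(\pm a)$. They meet at angles $\vartheta_\pm\in(0,\pi]$. Their midpoints $z_j=\gamma_j(0)$ are distinct. The $z_j$ are not cut points of $x^\pm$, so by symmetry the $x^\pm$ are not cut points of $z_j$. Moreover, $u_j(x^\pm)=\pm\dot\gamma_j(0)$.

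Let $\nu$ be the image under $\gamma_1$ of $k(\tau)\,d\tau$. Here $k\ge0$ is continuous on $[-a,a]$ and supported close to the end points, and
\[
k(\pm a)=1-\cos\vartheta_\pm,\qquad\int|\tau|^{p-1}\operatorname{sgn}(\tau)\,k(\tau)\,d\tau=0.
\]
The second condition is met by adjusting the widths of the two bumps. At the point $\gamma_1(\pm(a-s))$, we have $r_2-r_1=(1-\cos\vartheta_\pm)s+O(s^2)$, smoothly in $s$. So $\nu$ is carried by $V_1$, and under each bump the gap $g$ has a density which tends to $1$ at $0$.

Put $\ell(h)=\ip{\dot\gamma_2(0)}{h_2}-\ip{\dot\gamma_1(0)}{h_1}$. On the bump at $x^\pm$, where $g\le2|h|$,
\[
r_1(h,\cdot)-r_2(h,\cdot)=-g\pm\ell(h)+O(|h|^2).
\]
Adding the contributions of the two bumps yields
\begin{align*}
\nu(V_2(h))&=|\ell(h)|+o(|h|),\\
F_\nu(h)&=\int r_1(h,\cdot)^p\,d\nu-\tfrac12pa^{p-1}\ell(h)^2+o(|h|^2).
\end{align*}
The integral is smooth near $h=0$, and its gradient at $0$ vanishes by the choice of $k$. Lemma~\ref{complete} provides $P$. The null-set assertions hold because $\beta$ is absolutely continuous, $\supp\nu$ avoids the centers and their cut loci, and $P(\Sigma)=0$.

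The only tangent map has $\omega_2=c|\ell|$ with $c>0$. By Theorem~\ref{limit}, the limit is $N_2+c|\ell(Z)|$. Its third cumulant is positive, so it is not normal. The last assertion follows from the convergence of types theorem.
\end{proof}

\begin{theorem}[Geometric characterization of normality]\label{main}
For a complete connected Riemannian manifold $M$ and $p>1$, the following are equivalent:
\begin{enumerate}
\item $M$ has no cut points.
\item For every $q\ge2$ and every non-degenerate $P$, there is a bounded sequence of linear maps $B_n$ such that $\sqrt n(h_n,w_n-w-B_nh_n)$ converges to a Gaussian law.
\item For every $q\ge2$ and every non-degenerate $P$, all limit laws of $X_n$ are Gaussian.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{rigid} shows that (1) implies (2). Passing to subsequences along which $B_n$ converges shows that (2) implies (3). By Example~\ref{skew}, (3) implies (1).
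\end{proof}

Finally, the maps $B_n$ cannot in general be chosen constant, and $p=2$ is essential in Corollary~\ref{euclid}.

\begin{example}[Oscillating covariance]\label{oscillate}
For every $p>1$ with $p\ne2$, there is a non-degenerate $P$ on $\R^2$, with bounded compactly supported density, such that $X_n$ has a continuum of distinct Gaussian limit laws.
\end{example}

\begin{proof}
Let $z_1=(-1,0)$, $z_2=(1,0)$, and $R(y)=\sqrt{1+y^2}$. As $p\ne2$, the constant function on $[-1,1]$ is not in the span of $R^{p-2}$, $yR^{p-2}$, and $y^2R^{p-2}$. So there is a continuous $b$ with $|b|\le1$ which is orthogonal to these three functions and has $\int_{-1}^1b\ne0$. Let $\phi(s)=\sin\log\log(1/|s|)$, and take the density $1+\phi(s)b(y)$ on $[-\frac14,\frac14]\times[-1,1]$. To obtain $\nu$, add the point reflections of the left half through $z_1$ and of the right half through $z_2$.

Within the rectangle, the wall for $h$ is $s=\lambda_h(y)+O(|h|^2)$, where
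\[
\lambda_h(y)=\tfrac12\big(\ip{(1,y)}{h_1}-\ip{(-1,y)}{h_2}\big).
\]
We have $\phi(ts)-\phi(t)\to0$ as $t\to0$ for each $s\ne0$. Integrating between the old and the new wall therefore gives
\begin{align*}
F_\nu(h)&=\sum_j\int_{V_j}r_j(h,\cdot)^p\,d\nu-p\int_{-1}^1R^{p-2}\lambda_h^2\,\big(1+\phi(|h|)b\big)\,dy+o(|h|^2),\\
\nu(V_1(h))&=\nu(V_1)+\int_{-1}^1\lambda_h\,\big(1+\phi(|h|)b\big)\,dy+o(|h|).
\end{align*}
In the first line, the sum is smooth and critical at $0$ by the reflections, and the term with $b$ vanishes by orthogonality. So Lemma~\ref{complete} applies. The tangent maps are given by $\omega_1(h)=c\int\lambda_h(1+\sigma b)\,dy$ with $\sigma\in[-1,1]$. They are linear and pairwise distinct, and Theorem~\ref{limit} gives the claim.
\end{proof}

\appendix
\section{Tools from empirical processes and Riemannian geometry}

In the first two statements, $(f_y)$ is a family of measurable functions indexed by a metric space. In Theorem~\ref{maximal}(1) and Theorem~\ref{mest}, it satisfies $|f_y-f_{y'}|\le\Psi\,d(y,y')$ near a point $z$, with $\Psi\in L^2(P)$.

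\begin{theorem}[Maximal inequalities {\cite[19.7, 19.33, 19.35]{vdV}}]\label{maximal}\leavevmode
\begin{enumerate}
\item If the index space is finite-dimensional at $z$, then for small $\delta$ and all $n$,
\[
\E\sup_{d(y,z)\le\delta}|\G_n(f_y-f_z)|\le C\delta.
\]
\item For $k$ functions $f$ with $|f|\le1$ and $Pf^2\le\sigma^2$,
\[
\E\max_f|\G_nf|\le C\big(\sigma\sqrt{\log(1+k)}+n^{-1/2}\log(1+k)\big).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[M-estimators {\cite[5.52, 5.23]{vdV}}]\label{mest}
Let $y_n$ minimize $P_nf_y$ and converge to $z$ in probability.
\begin{enumerate}
\item If the bound in Theorem~\ref{maximal}(1) holds and $P(f_y-f_z)\ge c\,d(y,z)^\alpha$ near $z$, with $\alpha>1$, then $d(y_n,z)=\OP(n^{-1/(2\alpha-2)})$.
\item Let the index set be open in a Euclidean space. Let $y\mapsto f_y(x)$ have a gradient $\dot f(x)$ at $z$ for $P$-almost every $x$. Let $y\mapsto Pf_y$ have a minimum at $z$ and a second-order expansion there with invertible Hessian $H$. Then $\sqrt n(y_n-z)=-H^{-1}\G_n\dot f+\oP(1)$.
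\end{enumerate}
\end{theorem}

\begin{theorem}[Consistency {\cite[Theorem~1.2 of the first arXiv version]{Jaffe}}]\label{consistent}
Let closed balls in $M$ be compact. Let $P$ have a finite $p$-th moment, at least $q$ support points, and a unique optimal set of centers. Then the empirical sets of centers converge to it almost surely in the Hausdorff metric.
\end{theorem}

\begin{theorem}[Cut loci]\label{cut}
Let $M$ be a complete connected smooth Riemannian manifold of dimension $m$.
\begin{enumerate}
\item The points joined to a given point by at least two minimizing geodesics are dense in its cut locus \cite{Bishop}.
\item The points conjugate to a given point along a minimizing geodesic form an $\mathcal H^{m-1}$-null set \cite{IT}.
\item The points with at least three shortest paths to a given finite set form an $\mathcal H^{m-1}$-null set.
\end{enumerate}
\end{theorem}

For (3), the distance to the set is locally semiconcave off the set \cite[Proposition~3.4]{MM}. Three distinct unit vectors are affinely independent, so at such a point the superdifferential has dimension at least two. By \cite{AAC}, these points form a countably $(m-2)$-rectifiable set.

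\end{document}
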